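\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\def\d{\textup{d}}

\begin{document}

\title{Efficiency of importance sampling for copula models:\\ a proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng, Fuh and Pang proved that the variance-minimizing exponential tilting estimates
a corner probability with bounded relative error under the $t$ and Clayton copulas,
and with logarithmic efficiency under the Gaussian copula. In this paper, we derive
all three results from one observation: after a change of scale, the probability and
the minimal second moment are both nondecreasing in the threshold. No asymptotic
evaluation of the rare event probability is needed. The proof applies in every
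dimension and to all degrees of freedom, and in the $t$ and Clayton cases it shows that
the relative variance converges. We also reduce the uniqueness theorem for the optimal
tilting point to the inequality $e^x>1+x$ for $x\ne0$.
\end{abstract}

\textbf{Keywords}: Bounded relative error, Copula, Exponential tilting, Importance sampling.

\textbf{MSC2020 subject classifications}: 65C05, 62H05.

\section{Introduction}

A common task in risk management is to compute $u=P(X_1>p,\ldots,X_d>p)$, where $p$ is
large and the dependence in $\bm X=(X_1,\ldots,X_d)'$ is given by a copula. The relative
variance of crude Monte Carlo grows like $1/u$, which motivates importance sampling.
An unbiased estimator $\hat u$ has \emph{bounded relative error} if
$\mathrm{Var}(\hat u)/u^2$ stays bounded as $p\to\infty$. It is \emph{logarithmically
efficient} if $\mathrm{Var}(\hat u)/u^{2-\epsilon}$ stays bounded for each $\epsilon>0$.
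See Asmussen and Glynn \cite{AG} for background.

Cheng, Fuh and Pang \cite{CFP} write $\bm X$ as a function of a simpler vector,
following Kroese and Rubinstein \cite{KR}, and choose the exponential tilting of that
vector which has the least variance. Their Theorem~1 gives the uniqueness and a
characterization of this tilting, and their Theorems~2--4 give its efficiency for
bivariate Gaussian, $t$ and Clayton models. We regard Theorem~3, on the $t$ model, as
the main result. Its proof bounds the second moment from above and $u$ from below by
Gaussian tail inequalities, differentiates an incomplete gamma integral in $p$, and
ends with L'Hospital's rule. It requires more than two degrees of freedom. The other
two models are handled by separate calculations.

The closest earlier argument is that of Glasserman, Heidelberger and Shahabuddin
\cite{GHS} for quadratic forms in a $t$ vector. They tilt an auxiliary variable that
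has been multiplied by the $\chi^2$ factor, bound the likelihood ratio on the event by
the moment-generating function, and compare this with a separately derived lower bound
on the probability. We use their bound on the likelihood ratio, which is also classical
for light tails, cf.\ Sadowsky and Bucklew \cite{SB}. Changes of scale like ours are
familiar from tail asymptotics, cf.\ Bassamboo et al.\ \cite{BJZ} and Hashorva and
H\"usler \cite{HH}. Convexity of the second moment in the tilting parameter is well
known, cf.\ Fuh et al.\ \cite{FTW}, Ryu and Boyd \cite{RB}, and Badowski \cite{Ba}.
Note that Botev \cite{Bo} and Botev and L'Ecuyer \cite{BL} treat Gaussian and $t$
probabilities with different estimators.

Our contribution has three parts. First, we observe that the rescaled laws, suitably
normalized, \emph{increase} with $p$. In the $t$ model with $\nu$ degrees of freedom,
one substitution shows that $p^\nu u$ and $p^{2\nu}$ times the minimal second moment
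are both nondecreasing. The lower bound on $u$ is then automatic, and one value of the
moment-generating function bounds both quantities from above. Second, the same argument
covers the Gaussian and Clayton models. Third, an independent copy of the tilted vector
turns the second moment into a single Laplace transform, which gives the uniqueness
theorem without a Hessian or H\"older's inequality. Thus all four theorems of \cite{CFP}
are reproved, under the same numbers, and no result of that paper is used.

Section~\ref{general} describes the optimal tilting and states the monotonicity
principle. Section~\ref{copula} applies it to the three copulas, and
Section~\ref{conclusion} concludes. The two appendices contain the proofs.

\section{Importance Sampling with Monotone Rescaling}\label{general}

Let $\bm X=g(\bm V)$, with $\bm V$ a random vector in $\mathbb R^k$. The event
$\{\bm X\in A\}$ then equals $\{\bm V\in B\}$ for $B=g^{-1}(A)$, and we assume throughout
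that its probability $u$ is positive. We write $E$ for expectation under $P$ and $'$ for
transposition. Inequalities between vectors are componentwise. Put
\[
\Psi(\theta)=E[e^{\theta'\bm V}],\qquad \psi=\ln\Psi,\qquad
\Theta=\{\theta:\Psi(\theta)<\infty\},\qquad
\d Q_\theta=e^{\theta'\bm V-\psi(\theta)}\,\d P\quad(\theta\in\Theta).
\]
Given independent samples $\bm V_1,\ldots,\bm V_n$ from $Q_\theta$, the estimator
\[
\hat u=\frac1n\sum_{j=1}^n1\{\bm V_j\in B\}e^{-\theta'\bm V_j+\psi(\theta)}
\]
is unbiased, and
\begin{equation}\label{G}
\mathrm{Var}_{Q_\theta}(\hat u)=\frac{G(\theta)-u^2}{n},\qquad
G(\theta):=E[e^{\theta'\bm V}]\;E[1\{\bm V\in B\}e^{-\theta'\bm V}].
\end{equation}
This formula defines $G:\mathbb R^k\to(0,\infty]$, with $G=\infty$ outside $\Theta$.
The first-order condition for minimizing $G$ is
\begin{equation}\label{foc}
\frac{E[1\{\bm V\in B\}e^{-\theta'\bm V}\bm V]}{E[1\{\bm V\in B\}e^{-\theta'\bm V}]}
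=\nabla\psi(\theta),\qquad\text{where }\nabla\psi(\theta)=E_{Q_\theta}[\bm V].
\end{equation}
A solution of (\ref{foc}) means a point of $\Theta$ at which these expectations are
finite and equality holds. For $-\theta\in\Theta$, let $\bar Q_\theta=Q_{-\theta}$ be
the conjugate measure of Fuh et al.\ \cite{FTW}.

\begin{thm}\label{opt}
Assume that the law of $\bm V$ gives mass zero to every hyperplane, as it does when
$\bm V$ has a density.
\begin{enumerate}
\item[(a)] Any solution $\theta_o$ of (\ref{foc}) is the unique minimizer of $G$.
If $-\theta_o\in\Theta$, it satisfies
\begin{equation}\label{conj}
E_{\bar Q_{\theta_o}}[\bm V\mid\bm V\in B]=\nabla\psi(\theta_o).
\end{equation}
\item[(b)] The function $G$ always has exactly one minimizer $\theta_o$. If $G$ is
finite near $\theta_o$, then $\theta_o$ solves (\ref{foc}).
\end{enumerate}
\end{thm}

See Appendix~1 for the proof.

\begin{rmk}
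Part (a) contains Theorem~1 of \cite{CFP}, where a density is a standing assumption.
Some joint non-degeneracy is necessary, as the case $V_1=V_2$ shows. The domination
condition (5) of \cite{CFP} is not needed. When it holds, it gives
$G\,\partial^2\psi/\partial\theta_1^2<\infty$, so that $G$ is finite on the interior of
$\Theta$. Part (b) guarantees that the optimal tiltings used below exist.
\end{rmk}

Next, let the problem depend on a threshold $p\ge p_0$, and write $u(p)$ for the
probability and $G_o(p)=\inf_\theta G(\theta)$ for the minimal second moment. Let
$\bm T_p$ be an invertible affine image of $\bm V$, and write the event as
$\{\bm T_p\in B_p\}$. We look for constants $c_p>0$ and a fixed vector $\eta$ such that
\begin{enumerate}
\item[(M1)] the measures $\mu_p:=c_pP(\bm T_p\in\cdot)$ and the sets $B_p$ are
nondecreasing in $p$;
\item[(M2)] $\eta't\ge0$ for all $t\in B_p$, and $K_p:=c_pE[e^{\eta'\bm T_p}]<\infty$.
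\end{enumerate}
Denote by $G_\eta(p)$ the second moment under the particular tilting
$\d Q\propto e^{\eta'\bm T_p}\d P$.

\begin{proposition}\label{mono}
Under (M1) and (M2),
\begin{equation}\label{bound}
\frac{G_o(p)}{u(p)^2}\le\frac{G_\eta(p)}{u(p)^2}\le\frac{K_p}{c_{p_0}u(p_0)},
\qquad p\ge p_0.
\end{equation}
If $K_p$ is bounded, then $G_o(p)/u(p)^2$ and $G_\eta(p)/u(p)^2$ have finite limits as
$p\to\infty$.
\end{proposition}

See Appendix~2 for the proof.

\section{Efficiency for Copula Models}\label{copula}

In this section we state the three efficiency theorems. Each is proved by exhibiting
$\bm T_p$, $c_p$ and $\eta$.

\subsection{Efficiency for Elliptical Copulas}

The marginal transformations carry a corner event of a Gaussian or $t$ copula to a
corner event of the underlying normal or $t$ vector, so we work with that vector. Let
$\Sigma$ be a positive definite $d\times d$ correlation matrix, let $a\in\mathbb R^d$
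satisfy $\max_ia_i=1$, and put
\[
u=u(p)=P(\bm X>pa).
\]
The theorems of \cite{CFP} concern $d=2$, $\Sigma=I_2$ and $a=\bm1:=(1,\ldots,1)'$.

First, consider the Gaussian model. Besides the ordinary tilting of $\bm V=\bm X$,
there is the sufficient exponential tilting of Fuh and Wang \cite{FW},
\[
\d Q_{\theta,M}\propto\exp\{\theta'\bm X+\bm X'M\bm X\}\,\d P,
\]
where $M$ may be taken symmetric and the right side must have finite mass. This is the
tilting of the vector of monomials $X_i$ and $X_iX_j$, $i\le j$. Theorem~\ref{opt}
applies to it, because the zero set of a nonzero polynomial is Lebesgue null.

\begin{thm}\label{gauss}
Let $\bm X\sim\mathrm{MN}(0,\Sigma)$. Under the optimal ordinary tilting, and under the
optimal sufficient tilting, $\mathrm{Var}(\hat u)/u^2=O(p^d)$ and
\[
\lim_{p\to\infty}\frac{\mathrm{Var}(\hat u)}{u^{2-\epsilon}}=0
\qquad\text{for every }\epsilon>0.
\]
\end{thm}

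See Appendix~2 for the proof.

Next, consider the $t$ model $\bm X=\bm Z/\sqrt{Y/\nu}$, where
$\bm Z\sim\mathrm{MN}(0,\Sigma)$ and $Y\sim\chi^2_\nu$ are independent. As in
\cite{CFP}, the vector to be tilted is
\[
\bm W=\sqrt{\frac Y\nu}\,\bm Z-\frac Y\nu\,pa,\qquad\text{for which}\quad
\{\bm X>pa\}=\{\bm W>0\}.
\]
Let $\theta_o$ be the optimal tilting point. Let $\tilde\theta_o$ be the large deviation
tilting point, that is, the minimizer of $E[e^{\theta'\bm W}]$ over $\theta\ge0$.

\begin{thm}\label{student}
Let $\nu>0$, and let $Q$ be either $Q_{\theta_o}$ or $Q_{\tilde\theta_o}$. Then
\[
\lim_{p\to\infty}\frac{\mathrm{Var}_Q(\hat u)}{u^2}\quad\text{exists and is finite}.
\]
Moreover, $n\,\mathrm{Var}_Q(\hat u)/u^2\le\nu^{\nu/2}/P(\bm X>\bm1)$ for all $p\ge1$.
\end{thm}

See Appendix~2 for the proof.

\begin{rmk}
Theorem~\ref{student} contains Theorem~3 and Proposition~4 of \cite{CFP}, which assume
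$\nu>2$. Those results, like their Theorem~4, are stated with a limit, although the
proofs there bound only the upper limit. Note also that our bound does not depend on
$a$. It therefore holds uniformly over all corners whose largest threshold is at least
$1$. This gives the bounded relative error for unequal thresholds suggested in
Remark~5 of \cite{CFP}, even when the thresholds are not comparable.
\end{rmk}

\subsection{Efficiency for Archimedean Copulas}

By the construction of Marshall and Olkin \cite{MO}, a vector with the Clayton copula of
parameter $\delta>0$ and common marginal distribution $F$ is given by
\[
X_i=F^{-1}\Big[\big(1-W^{-1}\ln V_i\big)^{-1/\delta}\Big],\qquad i=1,\ldots,d,
\]
where $W\sim\Gamma(1/\delta,1)$ and $V_1,\ldots,V_d\sim U(0,1)$ are independent. The
vector to be tilted is $(W,V_1,\ldots,V_d)'$, and $u=u(p)=P(\bm X>p\bm1)$. The
requirement $u>0$ means that $F(p)<1$ for every $p$.

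\begin{thm}\label{clayton}
For the Clayton model with any $\delta>0$, the optimal tilting point $\theta_o$ is such
that
\[
\lim_{p\to\infty}\frac{\mathrm{Var}_{Q_{\theta_o}}(\hat u)}{u^2}
\quad\text{exists and is finite}.
\]
\end{thm}

See Appendix~2 for the proof.

\section{Conclusions}\label{conclusion}

The efficiency theorems of Cheng, Fuh and Pang follow from two facts. First, an
exponential tilting family is unchanged by an affine change of variable. Second, in each
of the three models some such change makes the normalized law and the event increase
with the threshold. Monotonicity survives the infimum over the tilting parameter, so the
optimal parameter never has to be located. The models differ only in the size of $K_p$,
which is bounded for the $t$ and Clayton copulas and equals $p^d$ for the Gaussian
copula. We have not treated the conditional inverse method, and it would be interesting
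to know whether it admits a similar rescaling.

\section*{Appendix 1: Proof of Theorem \ref{opt}}

Let $\bm V^*$ be an independent copy of $\bm V$, and put $\bm D=\bm V^*-\bm V$ and
$I=1\{\bm V\in B\}$. By assumption, $h'\bm D\ne0$ almost surely for each $h\ne0$. By
independence, (\ref{G}) becomes
\[
G(\theta)=E[Ie^{\theta'\bm D}],
\]
and (\ref{foc}), with denominators cleared, becomes $E[Ie^{\theta'\bm D}\bm D]=0$.

(a) If $\theta_o$ solves (\ref{foc}), then for every $h\ne0$,
\[
G(\theta_o+h)-G(\theta_o)=E\big[Ie^{\theta_o'\bm D}\,(e^{h'\bm D}-1-h'\bm D)\big]>0 .
\]
If $-\theta_o\in\Theta$, dividing the numerator and denominator in (\ref{foc}) by
$\Psi(-\theta_o)$ gives (\ref{conj}).

(b) Put $I^*=1\{\bm V^*\in B\}$. Exchanging $\bm V$ and $\bm V^*$ shows that
\[
G(\theta)\ge E[II^*e^{\theta'\bm D}]=E[II^*\cosh(\theta'\bm D)]
\ge E[II^*|\theta'\bm D|]=:N(\theta).
\]
By Fatou's lemma, $G$ and $N$ are lower semicontinuous. Since $N$ is homogeneous and
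positive on the unit sphere, $G(\theta)\ge c\|\theta\|$ for some $c>0$. As
$G(0)=u<\infty$, the minimum of $G$ is attained. The minimizer is unique because the
exponential function is strictly convex, and hence so is $G$ where it is finite.
Finally, a Laplace transform may be differentiated under the integral sign in the
interior of the set where it is finite \cite[Theorem~2.7.1]{LR}. If $G$ is finite near
$\theta_o$, this applies to both factors in (\ref{G}), and $\nabla\ln G(\theta_o)=0$ is
(\ref{foc}). \hfill$\Box$

\section*{Appendix 2: Proofs of Proposition \ref{mono} and Theorems
\ref{gauss}--\ref{clayton}}

\noindent{\bf Proof of Proposition \ref{mono}}~~
An invertible linear map of $\bm V$ only reparametrizes $G$, and a translation cancels
between the two factors in (\ref{G}). Hence, with
\[
m_p=\mu_p(B_p),\qquad
H_p(\xi)=\int e^{\xi't}\,\d\mu_p(t)\int_{B_p}e^{-\xi't}\,\d\mu_p(t),
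\]
we have $c_pu(p)=m_p$, $c_p^2G_\eta(p)=H_p(\eta)$ and $c_p^2G_o(p)=\inf_\xi H_p(\xi)$.
By (M1), these three quantities are nondecreasing in $p$. By (M2),
\[
0<m_{p_0}\le m_p\le K_p\qquad\text{and}\qquad
\inf_\xi H_p(\xi)\le H_p(\eta)\le K_pm_p .
\]
Division by $m_p^2$ gives (\ref{bound}). If $K_p$ is bounded, then the three quantities
are bounded and therefore converge, and the limit of $m_p$ is positive. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{gauss}}~~
The sufficient family contains the ordinary one, so it is enough to treat the latter.
Let $b$ minimize $x'\Sigma^{-1}x$ over the convex set $\{x\ge a\}$, and put
$\eta=\Sigma^{-1}b$ and $\gamma=\eta'b>0$. Minimality gives $\eta'(x-b)\ge0$ for
$x\ge a$. (For $\Sigma=I_d$ and $a=\bm1$, simply $b=\eta=\bm1$.) Take
\[
\bm T_p=p(\bm X-pb),\qquad c_p=p^de^{\gamma p^2/2},\qquad B_p=\{t:t>p^2(a-b)\}.
\]
The sets $B_p$ are nondecreasing because $a\le b$, and $\mu_p$ has density
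\[
(2\pi)^{-d/2}|\Sigma|^{-1/2}\exp\Big\{-\eta't-\frac{t'\Sigma^{-1}t}{2p^2}\Big\},
\]
so (M1) holds. For $t\in B_p$, the choice $x=b+t/p^2$ gives $\eta't\ge0$. Thus
$u\le E[e^{\eta'\bm T_p}]=e^{-\gamma p^2/2}$, and (M2) holds with $K_p=p^d$. Now
(\ref{bound}) with $p_0=1$ yields $G_o/u^2=O(p^d)$, and so
$G_o/u^{2-\epsilon}=O(p^de^{-\epsilon\gamma p^2/2})\to0$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{student}}~~
Take $\bm T_p=p\bm W$, $c_p=p^\nu$ and $B_p=(0,\infty)^d$. The variable $\sqrt{Y/\nu}$
has density $\kappa r^{\nu-1}e^{-\nu r^2/2}$ on $(0,\infty)$, where $\kappa$ is the
normalizing constant. For Borel $h\ge0$, the substitution $s=pr$ gives
\begin{equation}\label{scale}
p^\nu E[h(\bm T_p)]
=\kappa\int_0^\infty E[h(s\bm Z-s^2a)]\,s^{\nu-1}e^{-\nu s^2/(2p^2)}\,\d s .
\end{equation}
The right side is nondecreasing in $p$, which is (M1).

For $h(t)=e^{\xi't}$, the inner expectation in (\ref{scale}) equals
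$e^{-\gamma(\xi)s^2/2}$, where $\gamma(\xi)=2\xi'a-\xi'\Sigma\xi$. Let $\eta$ maximize
this strictly concave quadratic over $\xi\ge0$, so that $\tilde\theta_o=p\eta$. (For
$\Sigma=I_d$ and $a=\bm1$, simply $\eta=\bm1$.) Comparison with the $j$th coordinate
vector, where $a_j=1$, shows that $\gamma(\eta)\ge1$. Hence (M2) holds with
\[
K_p\le\kappa\int_0^\infty s^{\nu-1}e^{-s^2/2}\,\d s=\nu^{\nu/2}.
\]
Both assertions follow from Proposition~\ref{mono} with $p_0=1$, since
$u(1)\ge P(\bm X>\bm1)>0$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{clayton}}~~
Fix $p_0$ with $F(p_0)>0$. For $p\ge p_0$, the number $q=F(p)^{-\delta}-1$ is positive
and nonincreasing in $p$, and $X_i>p$ is equivalent to $V_i>e^{-qW}$. Take
\[
\bm T_p=\Big(W,\frac{1-V_1}q,\ldots,\frac{1-V_d}q\Big)',\qquad c_p=q^{-d},
\]
so that the event corresponds to
\[
B_p=\Big\{(w,t_1,\ldots,t_d):\ w>0,\ \ 0<t_i<\int_0^we^{-qs}\,\d s\ \text{ for all }i\Big\}.
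\]
The measure $\mu_p$ is the product of the law of $W$ and Lebesgue measure on
$(0,1/q)^d$. Both $\mu_p$ and $B_p$ grow as $q$ decreases, which is (M1). Since $t_i<w$
on $B_p$, (M2) holds for $\eta=(\frac12,-\frac1{2d},\ldots,-\frac1{2d})'$, with
\[
K_p\le E[e^{W/2}]\Big(\int_0^\infty e^{-t/(2d)}\,\d t\Big)^d=2^{1/\delta}(2d)^d .
\]
Proposition~\ref{mono} now gives the result. \hfill$\Box$

\end{document}
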